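\documentclass[orivec]{llncs}

\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb}
\usepackage{enumitem}
\setenumerate{label={{\rm({\roman*})}},leftmargin=7mm,itemsep=3pt,topsep=3pt}
\usepackage{lmodern}

\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\fool}{\mathsf{fool}}
\newcommand{\rc}{\mathsf{rc}}
\newcommand{\frc}{\mathsf{frc}}
\newcommand{\PG}{\mathsf{PG}}
\newcommand{\GF}{\mathsf{GF}}
\newcommand{\scales}{\mathcal A}
\DeclareMathOperator{\stab}{\mathsf{STAB}}
\DeclareMathOperator{\xc}{\mathsf{xc}}
\DeclareMathOperator{\Tr}{Tr}

\spnewtheorem{lem}[theorem]{Lemma}{\bfseries}{\itshape}
\spnewtheorem{defn}[theorem]{Definition}{\bfseries}{\rmfamily}
\spnewtheorem{clm}[theorem]{Claim}{\bfseries}{\itshape}
\spnewtheorem*{subproof}{Subproof}{\itshape}{\rmfamily}

\begin{document}

\title{Fractional rectangle covers and fooling sets for stable set polytopes of bipartite graphs}
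\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Aprile, Faenza, Fiorini, Huynh, and Macchia proved that the stable set polytope of the $n$-vertex incidence graph of $\PG(2,q)$ has extension complexity $\Omega(n\log n)$, by placing weights on the edge vs stable set matrix. The best bound that such weights can give is the \emph{fractional rectangle covering number} of the matrix. We show that this number is $\Theta(n^{5/4}\log n)$ when $q$ is a power of two, and that it lies between $\Omega(n^{5/4})$ and $O(n^{5/4}\log n)$ for every finite projective plane. We also exhibit bipartite graphs with $\Theta(n^{5/4})$ edges whose matrix has a fooling set with one entry for every edge. This density is optimal among $d$-regular bipartite graphs with second eigenvalue $O(\sqrt d)$. For arbitrary graphs, neither weights nor fooling sets on this matrix can give more than $5n^{4/3}$.
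\end{abstract}

\section{Introduction}

The \emph{extension complexity} $\xc(P)$ of a polytope $P$ is the least $r$ such that $P$ is an affine image of a polytope with $r$ facets. By a theorem of Yannakakis \cite{Yannakakis91}, it is at least the number of rectangles needed to cover the support of a slack matrix of $P$. This is the source of many lower bounds, including the exponential ones of Fiorini, Massar, Pokutta, Tiwary, and de Wolf \cite{FMPTW15}; see \cite{FKPT13} for a systematic account.

There are two standard ways to certify that many rectangles are needed. One can exhibit a \emph{fooling set}, that is, a set of nonzero entries no two of which lie in a common rectangle. More generally, one can put nonnegative weights on the nonzero entries so that each rectangle has weight at most $1$. The largest possible total weight is the \emph{fractional rectangle covering number}, studied by Karchmer, Kushilevitz, and Nisan \cite{KKN95}.

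For the spanning tree polytope of $K_n$, the strength of both certificates is known. Khoshkhah and Theis \cite{KT17a,KT17b} showed that fooling sets have size $O(n^2)$ and that $O(n^2\log n)$ rectangles suffice. Recently, Pelleriti and Pokutta \cite{PP26} found weights of total $\Omega(n^2\log n)$.

We ask the same question for the stable set polytope $\stab(G)$ of a bipartite graph $G$ with $n$ vertices. Write $\fool(G)$, $\frc(G)$, and $\rc(G)$ for the maximum size of a fooling set, the fractional rectangle covering number, and the rectangle covering number of the edge vs stable set matrix of $G$. Then
\[
\fool(G)\leqslant\frc(G)\leqslant\rc(G)\leqslant\xc(\stab(G)).
\]
Aprile, Faenza, Fiorini, Huynh, and Macchia \cite{AFFHM17} proved that the last quantity is always $O(n^2/\log n)$, and that $\frc(G)=\Omega(n\log n)$ when $G$ is the incidence graph of the projective plane $\PG(2,q)$. We know of no better published lower bound for bipartite graphs on any of the four quantities. They also showed that the entries to which they give positive weight can be covered by $O(n\log n)$ rectangles, which leaves open what the remaining entries are worth. Our main results answer this question.

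\begin{theorem}\label{thm:upper}
If $G$ is the $n$-vertex incidence graph of a finite projective plane, then $\frc(G)=O(n^{5/4}\log n)$.
\end{theorem}

\begin{theorem}\label{thm:lower}
If $G$ is the $n$-vertex incidence graph of a finite projective plane, then $\frc(G)=\Omega(n^{5/4})$. If the plane is $\PG(2,q)$ with $q$ a power of two, then $\frc(G)=\Omega(n^{5/4}\log n)$.
\end{theorem}

Thus the method of \cite{AFFHM17}, applied to the same graphs, can be made stronger by a factor of order $n^{1/4}$, and by no more. The logarithm in Theorem \ref{thm:lower} comes from the maximal arcs of Denniston \cite{Denniston69}. In even order they supply extremal stable sets at logarithmically many scales, and we show that the contributions of these scales add up.

Following \cite{AFFHM17}, a fooling set is \emph{tight} if its size is $|E(G)|$. It is shown there that $3$-regular bipartite graphs without $4$-cycles have tight fooling sets. We show that the degree can be polynomially large. For a regular bipartite graph $G$, let $\lambda(G)$ be the second largest eigenvalue of its adjacency matrix.

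\begin{theorem}\label{thm:fooling}
For every odd prime power $q$, there is a $q$-regular bipartite graph $G$ with $n=2q^4$ vertices and $\lambda(G)\leqslant\sqrt{3q}$ that has a tight fooling set. In particular, $\fool(G)=(n/2)^{5/4}$.
\end{theorem}

Superlinear fooling sets are known for the clique vs stable set matrix \cite{HS12,SA15}, but there the graph and the size of its cliques are unrestricted. Our last result limits what other graphs can achieve.

\begin{theorem}\label{thm:limits}
Let $G$ be a graph with $n$ vertices.
\begin{enumerate}
\item We have $\fool(G)\leqslant\frc(G)\leqslant5n^{4/3}$.
\item If $G$ is bipartite and $d$-regular, $\lambda(G)\leqslant C\sqrt d$, and $G$ has a tight fooling set, then $|E(G)|=O_C(n^{5/4})$.
\end{enumerate}
\end{theorem}

\textbf{Paper Organization.} Section \ref{sec:prelim} contains the definitions and the proof of Theorem \ref{thm:fooling}. Theorems \ref{thm:upper} and \ref{thm:lower} are proved in Sections \ref{sec:upper} and \ref{sec:lower}. In Section \ref{sec:limits} we prove Theorem \ref{thm:limits} and state the gaps that remain.

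\section{Weights and Fooling Sets}\label{sec:prelim}

The \emph{edge vs stable set matrix} of a graph $G$ has the edges of $G$ as rows and the stable sets as columns. Its value at $(e,S)$ is $1$ if $e\cap S=\varnothing$ and $0$ otherwise, so it is a submatrix of a slack matrix of $\stab(G)$. From now on, \emph{entry} means $1$-entry. A \emph{rectangle} is an all-ones submatrix.

A set $W\subseteq V(G)$ \emph{covers} the entry $(e,S)$ if $e\subseteq W$ and $S\cap W=\varnothing$. The entries covered by $W$ form a rectangle. Conversely, all entries of a rectangle are covered by the union of its edges. We call a nonnegative weighting of the entries \emph{feasible} if every $W$ covers weight at most $1$. Thus $\frc(G)$ is the largest total weight of a feasible weighting. Taking expectations gives the following.

\begin{lem}\label{lem:sampling}
Let $\mathcal E$ be a set of entries. If some random set $W$ covers each member of $\mathcal E$ with probability at least $1/K$, then $\mathcal E$ has weight at most $K$ in every feasible weighting.
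\end{lem}

We write $N(\cdot)$ for the set of neighbours of a vertex or a set of vertices. We will use a standard consequence of the expander mixing lemma (see Haemers \cite{Haemers95}).

\begin{lem}\label{lem:mixing}
Let $G$ be a $d$-regular bipartite graph with $n$ vertices. If a stable set meets the two sides in $X$ and $Y$, then $|X||Y|\leqslant\big(\lambda(G)\,n/(2d)\big)^2$.
\end{lem}

The graphs in Theorem \ref{thm:fooling} are due to Wenger \cite{Wenger91}. We use their known description by the moment curve. Their spectrum was determined by Cioab\u a, Lazebnik, and Li \cite{CLL14}, and we recall the short computation that we need.

\begin{proof}[of Theorem \ref{thm:fooling}]
Let $\F=\GF(q)$ and $\gamma(t)=(1,t,t^2,t^3)$. For $z\in\F^4$ and $t\in\F$, let $L(z,t)$ be the line $z+\F\gamma(t)$. Let $G$ be the incidence graph of the $q^4$ points of $\F^4$ and these $q^4$ lines. It is $q$-regular, and we write $(z,t)$ for the edge joining $z$ to $L(z,t)$. The matrix that counts walks of length two between points is diagonalized by the additive characters of $\F^4$. The eigenvalue indexed by $c\in\F^4$ is $q\cdot|\{t \mid c\cdot\gamma(t)=0\}|$, which is at most $3q$ for $c\neq0$. Hence $\lambda(G)\leqslant\sqrt{3q}$.

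Fix a linear order on $\F$ and a set $P\subseteq\F\setminus\{0\}$ containing exactly one of $\xi,-\xi$ for each $\xi\neq0$. For an edge $e=(z,t)$, define
\[
Y_e\coloneqq\{L(z,r)\mid r<t\}\ \cup\ \{L(z+\xi\gamma(r),r')\mid r<t,\ r<r',\ \xi\in P\}.
\]
Let $S_e$ consist of $Y_e$ and all points other than $z$ that lie on no line of $Y_e$. This is a stable set. Lines of the second kind do not pass through $z$, so $S_e\cap e=\varnothing$.

Suppose that $e=(z,t)$ and $f=(z',t')$ are distinct edges with $S_e\cap f=S_f\cap e=\varnothing$. If $z=z'$, say with $t'<t$, then $L(z',t')\in Y_e$, a contradiction. So $z\neq z'$. Since $z'\notin S_e$, the point $z'$ lies on a line of $Y_e$, and one of the following holds:
\begin{enumerate}
\item $z'-z=\xi\gamma(r)$, with $r<t$ and $\xi\neq0$;
\item $z'-z=\xi\gamma(r)+\eta\gamma(r')$, with $r<r'$, $\xi\in P$, and $\eta\neq0$.
\end{enumerate}
Likewise, $z-z'$ has such an expression, with $t'$ in place of $t$. Any four or fewer distinct vectors $\gamma(\cdot)$ are linearly independent, so the two expressions are negatives of each other term by term. In case (ii) this puts both $\xi$ and $-\xi$ in $P$, which is impossible. In case (i) it gives $r<t$ and $r<t'$. Exchanging $e$ and $f$ if necessary, we may assume $\xi\in P$. But then $L(z',t')\in Y_e$, again a contradiction. Hence the entries $(e,S_e)$ form a fooling set. \qed
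\end{proof}

\section{An Upper Bound for Projective Planes}\label{sec:upper}

In this section and the next, $G$ is the incidence graph of a projective plane of order $q$. It is $(q+1)$-regular, each side has $n/2=q^2+q+1\leqslant2q^2$ vertices, and $\lambda(G)=\sqrt q$. We write edges as $p\ell$, with $p$ a point and $\ell$ a line, and stable sets as $X\cup Y$, with $X$ a set of points and $Y$ a set of lines. Note that $n^{5/4}=\Theta(q^{5/2})$.

\begin{proof}[of Theorem \ref{thm:upper}]
Since the dual of a projective plane is a projective plane, it is enough to bound the weight of the entries $(p\ell,X\cup Y)$ with $|Y|\leqslant|X|$. Lemma \ref{lem:mixing} gives $|X||Y|\leqslant4q^3$, so $|Y|\leqslant2q^{3/2}$. Let $a\geqslant1$ be the least power of two with $|Y|\leqslant aq$. Then
\[
a\leqslant4\sqrt q\qquad\text{and}\qquad|X|\leqslant8q^2/a.
\]
There are $O(\log q)$ values of $a$. For each of them we split the entries into two classes according to $k\coloneqq|Y\cap N(p)|$. By Lemma \ref{lem:sampling}, it suffices to find for each class a random set that covers every member with probability $\Omega(q^{-5/2})$.\medskip

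\emph{Case 1: $k\geqslant a\sqrt q$.} We use a random version of the centered rectangles of \cite{AFFHM17}, with points and lines exchanged. Choose a line $y$ uniformly at random and put its points in $W$. Then add each line to $W$ independently with probability $1/(2aq)$. The entry is covered if $y\in Y\cap N(p)$, the line $\ell$ is added, and no line of $Y$ is added. This has probability at least
\[
\frac{k}{2q^2}\cdot\frac1{2aq}\cdot\frac12\geqslant\frac1{8q^{5/2}}.
\]

\emph{Case 2: $k<a\sqrt q$.} Independently mark each point with probability $\pi_1=a/(32q^2)$ and each line with probability $\pi_2=1/(4a\sqrt q)$. Let $W$ consist of the marked points and of the marked lines that contain a marked point. Both $p$ and $\ell$ are marked with probability $\pi_1\pi_2=1/(128q^{5/2})$. Conditioned on this, the expected size of $W\cap(X\cup Y)$ is at most
\[
\pi_1|X|+\pi_2k+\pi_1\pi_2(q+1)|Y|\leqslant\frac14+\frac14+\frac{a}{64\sqrt q}\leqslant\frac9{16}.
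\]
So the entry is covered with probability at least $\frac7{16}\pi_1\pi_2$. \qed
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

In this section we prove Theorem \ref{thm:lower}. We may assume that $q$ is large. All implicit constants are absolute.

The previous proof indicates where the weight should go. At scale $a$, we want stable sets with about $q^2/a$ points and $aq$ lines, of which about $a\sqrt q$ pass through $p$. We obtain them by modifying a random \emph{background} stable set around the edge $p\ell$. Before doing so, we collect three lemmas.

\begin{lem}\label{lem:deletion}
Let a nonempty finite set $C$ be partitioned into classes, and delete each class independently with probability at most $\pi\in(0,1]$. The probability that at least half of the elements of $C$ are deleted is at most $2\pi$. It is $O(\pi^{50})$ if no class has more than $|C|/100$ elements.
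\end{lem}

\begin{proof}
The first bound is Markov's inequality. For the second, give the class $C_k$ the value $x_k=100|C_k|/|C|\leqslant1$, and let $T$ be the total value of the deleted classes. By convexity, $\pi(\pi^{-x_k}-1)\leqslant x_k$. Hence $\E[\pi^{-T}]\leqslant\prod_k(1+x_k)\leqslant\exp(100)$, and $\Pr[T\geqslant50]\leqslant\exp(100)\pi^{50}$. \qed
\end{proof}

\begin{defn}\label{def:background}
A \emph{background} of scale $a$ at a line $\ell$ is a random stable set $X_0\cup Y_0$ that contains neither $\ell$ nor any point of $\ell$, and has the following property. For some $\mu\geqslant1/(2a)$ and all distinct points $x,x'$ outside $\ell$,
\[
\Pr[x\in X_0]=\mu\qquad\text{and}\qquad\Pr[x,x'\in X_0]\leqslant\mu^2.
\]
\end{defn}

Every plane has the \emph{trivial} background of scale $1$, in which $X_0$ consists of all points outside $\ell$ and $Y_0=\varnothing$. For larger scales we use random copies of Denniston's arcs \cite{Denniston69}, together with lines that miss them.

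Let $q$ be a power of two, let $\F=\GF(q)$, and let $\Tr:\F\to\GF(2)$ be the trace. For a $\GF(2)$-subspace $\Lambda$ of $\F$, put $\Lambda^\perp=\{\gamma\mid\Tr(\gamma g)=0\text{ for all }g\in\Lambda\}$. Recall that $\alpha t^2+t+\alpha'$ has no root in $\F$ exactly when $\Tr(\alpha\alpha')=1$.

\begin{defn}\label{def:denniston}
Let $a=2^j$ with $4\leqslant a\leqslant\sqrt q$. Identify the points of $\PG(2,q)$ outside $\ell$ with $\F^2$. Choose independently and uniformly
\begin{itemize}
\item a point $o\in\F^2$,
\item a form $Q(z)=\alpha_1z_1^2+z_1z_2+\alpha_2z_2^2$ with $\Tr(\alpha_1\alpha_2)=1$,
\item a $j$-dimensional $\GF(2)$-subspace $\Lambda$ of $\F$.
\end{itemize}
Each line $y\neq\ell$ that avoids $o$ has affine part $\{o+z\mid z_1w_2+z_2w_1=1\}$ for a unique nonzero vector $w=w(y)$. The \emph{Denniston background} is given by
\[
X_0\coloneqq\{o+z\mid Q(z)\in\Lambda^\perp\},\qquad Y_0\coloneqq\{y\neq\ell\mid o\notin y,\ Q(w(y))\in\Lambda\}.
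\]
\end{defn}

\begin{lem}\label{lem:points}
This is a background of scale $a$ at $\ell$.
\end{lem}

\begin{proof}
The form $Q$ vanishes only at the origin. If $z_1w_2+z_2w_1=1$, then $z$ and $w$ are linearly independent, so $Q(z+tw)=Q(w)t^2+t+Q(z)$ has no root. Hence $\Tr(Q(z)Q(w))=1$, which shows that $X_0\cup Y_0$ is stable.

On each of the $q+1$ lines through the origin, $Q$ takes every value once. Thus $|X_0|=1+(q+1)(q/a-1)\geqslant q^2/(2a)$, whatever the random choices. A linear change of coordinates permutes the forms $Q$ up to a nonzero scalar factor, and the law of $\Lambda^\perp$ is invariant under scalars. So the law of $X_0$ is invariant under the affine group, which is $2$-transitive. With $\mu=|X_0|/q^2$, a given point lies in $X_0$ with probability $\mu$, and two given points do so with probability $\mu(|X_0|-1)/(q^2-1)\leqslant\mu^2$. \qed
\end{proof}

Chebyshev's inequality suggests that $Y_0$ misses a set of $c$ lines with probability $O(q/(ac))$. To add up the scales we need a faster decay in $a$. This fails for the lines through a point $x\notin\ell$, which are all missed when $x\in X_0$. The next lemma says that concurrent lines are the only obstruction.

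\begin{lem}\label{lem:lines}
Let $C$ be a set of $c\geqslant1$ lines other than $\ell$, at most $s$ of which pass through any one point of the plane. For the Denniston background,
\[
\Pr[Y_0\cap C=\varnothing]=O\left(\frac{(1+q/c)^2}{a^2}+\frac{s^2}{ac^2}\right).
\]
If all lines of $C$ pass through one point of $\ell$, the second term can be omitted.
\end{lem}

\begin{proof}
Let $C_o$ be the set of lines of $C$ that avoid $o$. By Markov's inequality, $|C_o|<c/2$ with probability at most $2/q\leqslant2/a^2$. Put
\[
D(\gamma)\coloneqq\sum_{y\in C_o}(-1)^{\Tr(\gamma Q(w(y)))},\qquad M_k\coloneqq\sum_{\gamma\in\F\setminus\{0\}}D(\gamma)^k.
\]

Fix $o$ and $Q$ with $|C_o|\geqslant c/2$. Independent uniform elements $g_1,\dots,g_j$ of $\F$ are linearly independent over $\GF(2)$ with probability at least $1/2$. So, at the cost of a factor $2$, we may take $\Lambda$ to be their span. Let $\Lambda_0$ be the span of $g_1,\dots,g_{j-2}$. The number of $y\in C_o$ with $Q(w(y))\in g+\Lambda_0$ is
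\[
Z(g)=\frac1{|\Lambda_0^\perp|}\sum_{\gamma\in\Lambda_0^\perp}D(\gamma)(-1)^{\Tr(\gamma g)}.
\]
By Chebyshev's inequality, a uniform $g$ has $Z(g)=0$ with probability at most
\[
R\coloneqq|C_o|^{-2}\sum_{\gamma\in\Lambda_0^\perp\setminus\{0\}}D(\gamma)^2.
\]
If $Y_0$ misses $C$, then $Z(g_{j-1})=Z(g_j)=0$, which has probability at most $R^2$ given $\Lambda_0$. For $\gamma\neq0$, the events $\gamma\in\Lambda_0^\perp$ are pairwise independent and have probability $4/a$. Hence $\E[R^2]\leqslant|C_o|^{-4}(16M_2^2/a^2+4M_4/a)$. Averaging over $o$ and $Q$, we get
\begin{equation}\label{eq:moments}
\Pr[Y_0\cap C=\varnothing]=O\left(\frac1{a^2}+\frac{\E[M_2^2]}{a^2c^4}+\frac{\E[M_4]}{ac^4}\right).
\end{equation}

To estimate the moments, let $\tilde Q$ be uniform among all $q^3$ binary quadratic forms. If $\gamma$ is uniform in $\F\setminus\{0\}$, then $\gamma Q$ is uniform on a set of $q(q-1)^2/2\geqslant q^3/4$ forms. Therefore
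\begin{equation}\label{eq:dominate}
\E[f(\gamma Q)]\leqslant4\,\E[f(\tilde Q)]\qquad\text{for every nonnegative function }f.
\end{equation}
Note that $\tilde Q(w)$ is a uniformly random linear functional of $\nu(w)\coloneqq(w_1^2,w_1w_2,w_2^2)$, and that $\nu$ is injective. For lines $y_1,\dots,y_4\in C_o$ we abbreviate $w(y_i)$ to $w^i$.

\begin{clm}\label{clm:second}
$\E[M_2^2]=O(q^2c^2+c^4)$.
\end{clm}

\begin{subproof}
Fix $o$. By Parseval's identity, $M_2\leqslant q(c+K)$, where $K$ counts the ordered pairs of distinct lines $y_1,y_2\in C_o$ with $Q(w^1)=Q(w^2)$. In such a pair $w^1$ and $w^2$ are linearly independent, because $Q$ is injective on each line through the origin. By \eqref{eq:dominate},
\[
\E[K^2]\leqslant4\sum\Pr\big[\tilde Q(w^1)=\tilde Q(w^2)\text{ and }\tilde Q(w^3)=\tilde Q(w^4)\big],
\]
where the sum is over quadruples in which $w^1,w^2$ are linearly independent and so are $w^3,w^4$. A term equals $q^{-1}$ if $\nu(w^1)+\nu(w^2)$ and $\nu(w^3)+\nu(w^4)$ are proportional, and $q^{-2}$ otherwise.

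In the first case, $y_1,y_2,y_3$ determine the line of $\F^3$ joining $\nu(w^3)$ to $\nu(w^4)$. Both points lie on the cone $x_2^2=x_1x_3$. The line is not contained in the cone, since the polar form of the cone takes the value $(w^3_1w^4_2+w^3_2w^4_1)^2\neq0$ on them. So it meets the cone in these two points only, and $y_4$ is determined. Thus $\E[K^2]\leqslant4(c^3/q+c^4/q^2)=O(c^2+c^4/q^2)$.
\end{subproof}

\begin{clm}\label{clm:fourth}
$\E[M_4]=O(qc^2+s^2c^2)$. If all lines of $C$ pass through one point of $\ell$, then $\E[M_4]=O(qc^2)$.
\end{clm}

\begin{subproof}
By \eqref{eq:dominate}, for fixed $o$ the expectation of $M_4$ is at most $4q$ times the number of ordered quadruples in $C_o$ with $\sum_i\nu(w^i)=0$. If two of the lines coincide, then so do the other two. This accounts for at most $3c^2$ quadruples.

Now suppose the four lines are distinct. The first and third coordinates give $\sum_iw^i=0$, so the four vectors are $w$, $w+u$, $w+v$, $w+u+v$. The second coordinate then gives $u_1v_2+u_2v_1=0$. Hence the $w^i$ are collinear, which means that the $y_i$ pass through a common point of the projective plane. There are at most $s^2c^2$ such quadruples in $C$.

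Fix one of them, and let $o$ vary. Let $y_i$ have the equation $f_i=0$, where $f_i(z)=z_1d^i_2+z_2d^i_1+t_i$. Then $w^i=d^i/f_i(o)$. Choose a coordinate $k$ with $d^1_k\neq0$. If $\sum_iw^i=0$, then $o$ is a zero of $\sum_id^i_k\prod_{h\neq i}f_h$. This polynomial has degree at most $3$, and it is nonzero because $f_1$ does not divide it. So the probability is at most $3/q$. Altogether, $\E[M_4]\leqslant12qc^2+12s^2c^2$.

Finally, suppose all lines of $C$ pass through one point of $\ell$, so that $c\leqslant q$. We may take all $d^i$ equal to one vector $d$. Then $Q(w^i)=Q(d)/(t+t_i)^2$, where $t=o_1d_2+o_2d_1$ is uniform in $\F$ and distinct lines have distinct $t_i$. The sum of $D(\gamma)^4$ over all $\gamma\in\F$ is $q$ times the number of quadruples in $C_o$ with $\sum_i1/(t+t_i)=0$. As before, at most $3c^2$ of these have a repeated line. For four distinct lines, the equation says that the derivative of $\prod_i(t+t_i)$ vanishes at $t$. In characteristic two this derivative has the form $\alpha t^2+\alpha'$. It is not identically zero, so it has at most one root. Since $D(0)\geqslant c-1$, we obtain
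\[
\E[M_4]\leqslant q\,(3c^2+c^4/q)-(c-1)^4\leqslant3qc^2+4c^3\leqslant7qc^2.
\]
\end{subproof}

Substituting both claims in \eqref{eq:moments}, and using $q/(ac^2)\leqslant q^2/(a^2c^2)$, proves the lemma. \qed
\end{proof}

We can now construct the weights. The set $Y_1$ below plays the role of the subsets of a line that define the special entries of \cite{AFFHM17}. Summing over scales in such a way that a rectangle profits from few of them is also the mechanism of \cite{AFFHM17} and \cite{PP26}.

\begin{proof}[of Theorem \ref{thm:lower}]
For an arbitrary plane, let $\scales=\{1\}$ and use the trivial background. For $\PG(2,q)$ with $q$ a power of two, let $\scales$ be the set of powers of two in $[4,q^{1/10}]$ and use the Denniston backgrounds. We must show that $\frc(G)=\Omega(q^{5/2}|\scales|)$.

Put $\delta=q^{-1/4}$ and $\beta_a=a/\sqrt q\leqslant q^{-2/5}$. For an edge $p\ell$ and a scale $a\in\scales$, choose the following four objects independently:
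\begin{itemize}
\item the background $X_0\cup Y_0$ of scale $a$ at $\ell$;
\item a set $X_1$ containing each point of $\ell$ other than $p$ independently with probability $\delta$;
\item a set $Y_1$ containing each line through $p$ other than $\ell$ independently with probability $\beta_a$;
\item a set $Y_2$ formed by $q$ independent uniform samples from the lines other than $\ell$.
\end{itemize}
Define
\[
S_{p\ell,a}\coloneqq X_1\ \cup\ Y_1\ \cup\ \big(X_0\setminus N(Y_1\cup Y_2)\big)\ \cup\ \big((Y_0\cup Y_2)\setminus N(X_1)\big).
\]
The lines of $Y_1$ meet $\ell$ only in $p$, so they avoid $X_1$. It follows that $S_{p\ell,a}$ is stable. It contains neither $p$ nor $\ell$. Give the entry $(p\ell,S)$ the weight $\sum_{a\in\scales}\Pr[S_{p\ell,a}=S]$. The total weight is $|E(G)||\scales|\geqslant q^3|\scales|$.

Let $W=A\cup B$, where $A$ is a set of points and $B$ is a set of lines. It remains to show that
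\begin{equation}\label{eq:goal}
\sum_{p\ell\subseteq W}\ \sum_{a\in\scales}\Pr[S_{p\ell,a}\cap W=\varnothing]=O(\sqrt q).
\end{equation}

For $p\in A$, let $d(p)=|N(p)\cap B|$. If $p\ell\subseteq W$, then $Y_1$ misses $B$ with probability $(1-\beta_a)^{d(p)-1}$. The sum of $x\exp(-x)$ over a geometric progression of ratio $2$ is $O(1)$. Applying this with $x=\beta_ad(p)$ gives
\begin{equation}\label{eq:dyadic}
\sum_{a\in\scales}a\,d(p)(1-\beta_a)^{d(p)-1}=O(\sqrt q).
\end{equation}
This already proves \eqref{eq:goal} if $|A|<200$, so we assume $|A|\geqslant200$.

Call a line \emph{rich} if it contains at least $|A|/100$ points of $A$. Two points lie on only one line, so counting pairs shows that there are $O(1)$ rich lines. Hence $O(|A|)$ edges $p\ell\subseteq W$ have $\ell$ rich. For each of them, $X_1$ misses $A$ with probability at most $(1-\delta)^{|A|/200}$. Together they contribute $O(|\scales|/\delta)=O(\sqrt q)$ to \eqref{eq:goal}.

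From now on we only consider edges $p\ell\subseteq W$ with $\ell$ not rich. Let $F$ be the event that at least $|A|/2$ points of $A\setminus\{p\}$ lie on lines of $Y_1$.

\begin{clm}\label{clm:notF}
The outcomes in which $F$ fails contribute $O(\sqrt q)$ to \eqref{eq:goal}.
\end{clm}

\begin{subproof}
Fix $Y_1$ such that $F$ fails. At least $|A|/3$ points of $A$ lie neither on $\ell$ nor on a line of $Y_1$. Such a point belongs to $S_{p\ell,a}$ if and only if it belongs to $X_0\setminus N(Y_2)$.

A uniform line other than $\ell$ avoids a given point outside $\ell$ with probability $1-1/q$. It avoids two such points with probability $1-2/q+1/(q^2+q)\leqslant(1-1/q)^2$. By Definition \ref{def:background}, the events $x\in X_0\setminus N(Y_2)$ therefore have nonpositive pairwise correlations, and each has probability at least $(1-1/q)^q/(2a)\geqslant1/(8a)$. By Chebyshev's inequality, $S_{p\ell,a}$ misses $A$ with conditional probability at most $24a/|A|$.

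Since $Y_1$ must also miss $B$, the contribution is at most
\[
\sum_{p\in A}\ \sum_{a\in\scales}d(p)(1-\beta_a)^{d(p)-1}\,\frac{24a}{|A|},
\]
which is $O(\sqrt q)$ by \eqref{eq:dyadic}.
\end{subproof}

To bound $\Pr[F]$, partition $A\setminus\{p\}$ by the lines through $p$, add the class $\{p\}$, and apply Lemma \ref{lem:deletion}. If $p$ is on no rich line, then $\Pr[F]=O(\beta_a^{50})=O(q^{-20})$, which is negligible even when summed over all edges and scales. For each $\ell\in B$ that is not rich, only $O(1)$ points $p\in\ell$ are on a rich line, and for these $\Pr[F]\leqslant2a/\sqrt q$.

Let $H_{p\ell,a}$ be the event that $(Y_0\cup Y_2)\setminus N(X_1)$ misses $B$. It is independent of $F$, and it holds whenever $S_{p\ell,a}$ misses $W$. The following claim therefore completes the proof of \eqref{eq:goal}.

\begin{clm}\label{clm:H}
For every choice of a point $p(\ell)$ on each line $\ell\in B$,
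\[
\sum_{\ell\in B}\ \sum_{a\in\scales}a\Pr[H_{p(\ell)\ell,a}]=O(q).
\]
\end{clm}

\begin{subproof}
Let $b=|B|$. Since $\sum_{a\in\scales}a\leqslant2q^{1/10}$, a single line $\ell$ is negligible, and we may assume $b\geqslant2$.

Given $\ell$, we say that a set $C$ of other lines \emph{survives} if it is empty or if more than half of its lines avoid $X_1$. Group the lines of $C$ by the point in which they meet $\ell$. By Lemma \ref{lem:deletion}, $C$ fails to survive with probability at most $2\delta$, and with probability $O(\delta^{50})$ if $|C|\geqslant100q$. Given $X_1$ such that $B\setminus\{\ell\}$ survives, at least $b/4$ of its lines avoid $X_1$. The set $Y_2$ misses all of them with probability at most $\exp(-b/(8q))$.

If $b\geqslant q^{11/10}$, every probability in the claim is thus $O(q^{-12})$, and we are done. So assume $b<q^{11/10}$. Events of probability $O(\delta)$ now contribute $O(bq^{1/10}\delta)=O(q)$ in total, and may be discarded. For the trivial background, what is left is at most $b\exp(-b/(8q))=O(q)$.

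It remains to treat the Denniston backgrounds. For $\ell\in B$, let $s(\ell)$ be the largest number of lines of $B$ through a point of $\ell$. List $B$ as $\ell_1,\dots,\ell_b$ in nondecreasing order of $s(\cdot)$. Fix $\ell=\ell_i$ with $i\geqslant2$, let $s=s(\ell)$, and consider three sets:
\begin{itemize}
\item $C_1=B\setminus\{\ell\}$;
\item $C_2=\{\ell_1,\dots,\ell_{i-1}\}$, which has at most $s$ lines through any point;
\item $C_3$, a set of $s-1$ lines of $B\setminus\{\ell\}$ through one point of $\ell$.
\end{itemize}
After discarding an event of probability at most $6\delta$, we may condition on a set $X_1$ for which all three survive. Let $P_a$ be the probability that $Y_0$ misses $C_1\setminus N(X_1)$. The conditional probability of $H_{p(\ell)\ell,a}$ is at most $\exp(-b/(8q))P_a$.

Put $r=1+q/i$. Applying Lemma \ref{lem:lines} to $C_k\setminus N(X_1)$ for $k=1,2,3$ gives, respectively,
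\[
aP_a=O\left(\frac{(1+q/b)^2}a+1\right),\qquad
aP_a=O\left(\frac{r^2}a+\frac{s^2}{i^2}\right),\qquad
aP_a=O\left(\frac{q^2}{as^2}\right).
\]
(The third bound is trivial if $s=1$.) The smaller of $s^2/i^2$ and $q^2/(as^2)$ is at most their geometric mean, which is at most $r/\sqrt a$. So the last two bounds give $aP_a=O(r^2/a+r/\sqrt a)$, and the scales $a>r^2$ contribute $O(1)$ to $\sum_aaP_a$.

There are $O(1+\log r)$ scales $a\leqslant r^2$. For these we combine the first bound with $aP_a\leqslant a$. Since $\min(a,x^2/a)$ sums to $O(x)$ over the powers of two, we get
\[
\sum_{a\in\scales}aP_a=O\big(1+q/b+\log(1+q/i)\big).
\]
Finally, $\sum_{i=1}^b\log(1+q/i)=\log\binom{b+q}b=O(b+q)$. The sum in the claim is therefore $O(q)+O\big((b+q)\exp(-b/(8q))\big)=O(q)$.
\end{subproof}

Dividing all weights by a suitable constant times $\sqrt q$ gives a feasible weighting of total weight $\Omega(q^{5/2}|\scales|)$. \qed
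\end{proof}

\section{Limits for other graphs}\label{sec:limits}

We end by bounding what can be gained by leaving projective planes.

\begin{proof}[of Theorem \ref{thm:limits}]
For (i), put $k=n^{1/3}$. First consider the entries $(uv,S)$ in which some endpoint, say $v$, has at most $k$ neighbours in $S$. Choose a vertex uniformly at random, and let $W$ contain it and each of its neighbours independently with probability $1/(2k)$. Such an entry is covered with probability at least $\frac1n\cdot\frac1{2k}\cdot\frac12$.

For the other entries, choose vertices $x,y$ independently and uniformly, and let $W=N(x)\cup N(y)$. The entry is covered if $x\in S\cap N(u)$ and $y\in S\cap N(v)$, which has probability at least $k^2/n^2$. By Lemma \ref{lem:sampling}, $\frc(G)\leqslant4nk+n^2/k^2=5n^{4/3}$.\medskip

For (ii), let $(U,V)$ be the bipartition, let $m=dn/2$, and let $\{(e,S_e)\mid e\in E(G)\}$ be a fooling set. We may assume that $d$ is large. We write edges as $uv$ with $u\in U$ and $v\in V$. Constants may now depend on $C$.

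Among any $t$ edges there is an edge $e$ such that $S_e$ meets at least $(t-1)/2$ of them. So for at least $m/2$ edges $e$, the set $S_e$ meets at least $m/8$ edges. Such a set has $\Omega(n)$ vertices on one side, and hence $O(n/d)$ vertices on the other by Lemma \ref{lem:mixing}. By symmetry, we may assume that there is a set $F$ of at least $m/4$ edges $e$ for which $Y_e\coloneqq S_e\cap V$ has size $O(n/d)$.

Say that $e=uv\in F$ \emph{selects} $y$ if $y\in Y_e\cap N(u)$. If $uv$ and $uv'$ are distinct edges of $F$, then $uv$ selects $v'$ or $uv'$ selects $v$. By convexity, there are $\Omega(nd^2)$ selections. By convexity again, there are $\Omega(nd^4)$ triples $(y,e,f)$ in which distinct edges $e=uv$ and $f=u'v'$ both select $y$.

In such a triple, $y$ is adjacent to $u$ and $u'$ and lies in both stable sets. Hence $u'\notin S_e$ and $u\notin S_f$, so $v'\in Y_e$ or $v\in Y_f$. In the first case, $u\,y\,u'\,v'$ is a walk from $u$ to $Y_e$, and this walk and $e$ determine the triple. The second case is symmetric. Thus some $e=uv\in F$ has $\Omega(d^3)$ walks of length three from $u$ to $Y_e$.

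On the other hand, separating the largest singular value of the bipartite adjacency matrix shows that the number of these walks is at most
\[
\frac{2d^3|Y_e|}n+\lambda(G)^3\sqrt{|Y_e|}=O(d^2+d\sqrt n).
\]
Therefore $d=O(n^{1/4})$ and $m=O(n^{5/4})$. \qed
\end{proof}

Two gaps remain. For planes other than $\PG(2,2^h)$, Theorems \ref{thm:upper} and \ref{thm:lower} differ by a factor of $\log n$. Our construction does not carry over to $\PG(2,q)$ with $q$ odd, which has no nontrivial maximal arcs \cite{BBM97}. Over all bipartite graphs, we have only placed the exponents of the largest values of $\fool(G)$ and $\frc(G)$ between $5/4$ and $4/3$.

\end{document}
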